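# Subcubic Approximation Schemes for Concurrent Flow with Polynomially Bounded Data and Polynomially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized approximation scheme for maximum concurrent flow in a directed network with $n$ nodes, $m$ edges and any number $k$ of commodities. Suppose that capacities and demands are polynomially bounded integers and that $\varepsilon\ge m^{-O(1)}$. With high probability the scheme finds a $(1-\varepsilon)$-approximate flow, represented by one flow per source, in
$$m^{o(1)}\,\big(m^{\omega}+m^{7/3}+Km^{5/3}\big)$$
operations on real numbers. Here $K\le n$ is the number of distinct sources and $\omega$ is the matrix multiplication exponent. The bound is at most $m^{8/3+o(1)}$. For $K=\Theta(n)$, the best published bound without a polynomial factor in $1/\varepsilon$ is $\tilde O(\min\{m^3,n^5\})$, and we improve it polynomially at every density. For constant $\varepsilon$, earlier schemes remain faster. The flow of every commodity on every edge can be listed in $O(km)$ additional time, and a cost budget can be included.

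## 1 Introduction

In a multicommodity flow problem, several source-sink pairs share the edges of one network. We are given a directed graph with capacities $u(e)$, and $k$ distinct pairs $(s_i,t_i)$ with demands $d(i)$. The *maximum concurrent flow* problem asks for the largest $\lambda$ such that $\lambda d(i)$ units can be sent from $s_i$ to $t_i$, for all $i$ at once, within the capacities. We write $\lambda^*$ for the optimum and $K$ for the number of distinct sources.

One line of research uses Lagrangian decomposition. Building on Garg and Könemann [16] and Fleischer [15], Karakostas [21] routed all commodities with a common source together and obtained a $(1-\varepsilon)$-approximation in time $\tilde O(\varepsilon^{-2}m^2)$. Mądry [27] used dynamic shortest paths to get $\tilde O(\varepsilon^{-2}(m+k)n)$. The algorithm of Chen, Graur and Sidford [7] takes time $Km^{1+o(1)}/\varepsilon$ once commodities are grouped by source.

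A second line treats the problem as a linear program and pays only logarithmically for accuracy. Interior point methods [4, 9, 19, 24] have a high dependence on $K$. Cutting plane methods [18, 25], applied to the $m$ dual edge lengths, take time $\tilde O(m^3)$ for every $K$. At this accuracy, two commodities are already as hard as sparse linear programming [12]. Karakostas asked whether the dependence on $\varepsilon$ of the second line can be combined with the dependence on the network size of the first.

We take a step in that direction. Table 1 states the result.

| Method | Running time |
|---|---|
| Karakostas [21] | $\tilde O(\varepsilon^{-2}m^2)$ |
| Mądry [27] | $\tilde O(\varepsilon^{-2}(m+k)n)$ |
| Chen, Graur and Sidford [7] | $\hat O(\varepsilon^{-1}Km)$ |
| General linear programming [9, 19] | $\hat O((Km)^\omega)$ |
| Lee and Sidford [24] | $\tilde O((Kn+m)^{2.5})$ |
| van den Brand and Zhang [4] | $\tilde O(K^{2.5}\sqrt m\,n^{\omega-1/2})$, stated for $\omega\approx2.37$ |
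| Cutting planes [18, 25] | $\tilde O(m^3)$ |
| This work | $\hat O(m^\omega+m^{7/3}+Km^{5/3})$ |

Table 1: Bounds for polynomially bounded data and $\varepsilon\ge m^{-O(1)}$. The notation $\hat O$ hides a factor $m^{o(1)}$.

Consider $K=\Theta(n)$, as happens with demands between all pairs. On sparse networks the time for polynomially small error drops from $\tilde O(n^3)$ to $\hat O(n^{8/3})$. On dense networks it drops from $\tilde O(n^5)$ to $O(n^{4.75})$ using $\omega<2.372$ [2], or to $\hat O(n^{14/3})$ using the bound $\omega\le9/4$ of the preprint [29]. For these instances our bound is the smallest in the table whenever $\varepsilon\le1/m$, and on sparse networks whenever $\varepsilon\le m^{-2/3-\Omega(1)}$. It is not an improvement for constant $\varepsilon$.

The algorithm keeps one flow per source, as in [21], and measures violations of the capacity constraints in a norm that changes only $m^{o(1)}$ times. It repeatedly splits the current flow in two by a random cost vector and averages the halves. The differences between the halves reveal violations that can be repaired later. We show that after $m^{o(1)}$ splits the norm can be doubled in the remaining directions. Each split is an entropy minimization, which we solve with $\hat O(m^{2/3})$ passes over the sources and $\hat O(m^{1/3})$ dense matrix-vector products.

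Several ideas come from earlier work. Multi-rank changes of norm appear in the rescaling algorithms of [11, 17]. Jiang [19] showed that few matrix computations, separated by cheap coordinate steps, suffice for linear programming; this suggested our coordinatewise treatment of violations. Section 4 adapts extragradient steps [28], gradient sliding [23], sketched quadratic terms [30] and variance reduction [1, 20]. The exponent $2/3$ in the number of passes is that of ball acceleration [5].

## 2 Notation

We assume that the network is simple and weakly connected and that $m$ is large. We count unit-cost operations on real numbers, including square roots, logarithms, rounding and Gaussian sampling. The notations $\tilde O$ and $\hat O$ hide factors $\log^{O(1)}m$ and $m^{o(1)}$. To compute something *accurately* means to compute it within $m^{-C}$, and *w.h.p.* means with probability $1-m^{-C}$, for any desired constant $C$. We put
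$$\mathcal T=m^\omega+m^{7/3}+Km^{5/3},\qquad L=\lceil\ln^5m\rceil .$$

Scalar operations on vectors act entrywise, $\mathbf 1_i$ is a unit vector, and $\|\cdot\|$ is the Euclidean norm. For positive definite $Q$ let $|r|_Q=(r^\top Q^{-1}r)^{1/2}$. For convex differentiable $F$ let
$$B_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle .$$
For weights $w>0$, the *mass* of $f$ is $\|f\|_w=\sum_iw_i|f_i|$, and
$$D(f\|q)=\sum_iw_i\big(f_i\ln(f_i/q_i)-f_i+q_i\big)\ \ge\ \sum_iw_i(\sqrt{f_i}-\sqrt{q_i})^2. \tag{1}$$
The triangle and Cauchy–Schwarz inequalities give
$$\big|\sqrt{\|f\|_w}-\sqrt{\|q\|_w}\big|^2\le D(f\|q),\qquad \|f-q\|_w^2\le2(\|f\|_w+\|q\|_w)D(f\|q). \tag{2}$$
Suppose $f$ minimizes $\Phi=D(\cdot\|q)+F$ over a polyhedron of nonnegative vectors that contains a positive vector. Then $f>0$, and every $f'$ in the polyhedron satisfies
$$\Phi(f')-\Phi(f)\ge D(f'\|f)+B_F(f',f). \tag{3}$$
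Equality holds if no inequality constraint is tight at $f$.

Besides the Johnson–Lindenstrauss lemma and the matrix Chernoff bound, we use the following results. All graphs in them have $O(m)$ arcs and polynomially bounded data.

- **F1** [8, Section 10]. A nonnegative flow with given demands that minimizes $\sum_i(\gamma_if_i+w_if_i\ln f_i)$, where $w\ge0$, can be found in time $\hat O(m)$ up to an additive error $m^{-C}$. Upper bounds on arcs are handled by the usual reduction to a transportation problem. Integral minimum cost flows take the same time.
- **F2** [3]. Single-source distances for integer lengths without negative cycles take time $\tilde O(m)$.
- **F3** [22]. For capacities $c>0$ of polynomially bounded ratio, oblivious routing gives a linear projection $\Pi$ onto the space of signed circulations with $\sum_j|\Pi_{ij}|c_j\le\alpha c_i$ for all $i$, where $\alpha=m^{o(1)}$. Constructing $\Pi$, and applying $\Pi$ or $\Pi^\top$, take time $\hat O(m)$.
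- **F4** [14]. A connected undirected multigraph with positive lengths has a distribution on spanning trees in which every edge has expected stretch $O(\log^3m)$.
- **F5** [26, Theorem 1.4]. Let $S$ have $\rho$ rows and independent $N(0,1/\rho)$ entries, and let $X$ be a bounded set. With probability $1-e^{-t^2}$, all $x\in X$ satisfy $\big|\|Sx\|-\|x\|\big|=O(\text{Gaussian width}(X)+t\cdot\text{radius}(X))/\sqrt\rho$.
- **F6** [10]. The Lewis weights of nonzero vectors $a_i$ spanning $\mathbb R^m$ are the numbers $\bar\nu_i>0$ with $\bar\nu_i=|a_i|_{\bar Q}$, where $\bar Q=\sum_i a_ia_i^\top/\bar\nu_i$. Let $p_i\ge L\bar\nu_i$, and let $m'=\sum_i p_i$ be a polynomially bounded integer. Draw $m'$ indices independently with probabilities $p_i/m'$. Then w.h.p. $\sum_{i\text{ drawn}}|\langle a_i,x\rangle|/p_i\le2\sum_i|\langle a_i,x\rangle|$ for all $x$.
- **F7** [6]. Let $m'=\hat O(m)$. CountSketch is a random matrix with $\tilde O(\rho)$ rows and $O(\log m)$ nonzeros per column. From its product with a fixed $x\in\mathbb R^{m'}$, all entries of $x$ can w.h.p. be estimated within $\|x\|/\sqrt\rho$ in time $\tilde O(m')$.
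- **F8** [13]. Independent centered random vectors in $\mathbb R^N$ satisfy $\mathbb E\|\sum_j X_j\|_\infty^2=O(\log N)\sum_j\mathbb E\|X_j\|_\infty^2$.

## 3 Maximum concurrent flow: the implicit representation case

Our implicit representation consists of one acyclic flow for each source. We compute it by solving feasibility problems of the following form.

A *block problem* has a digraph with $N$ arcs that is a disjoint union of $\hat O(K)$ *blocks*. Each block has $O(m)$ arcs, possibly loops or parallel arcs. It has a source from which all its nodes are reachable, and nonnegative demands at its other nodes. Let $P$ be the set of nonnegative flows meeting the demands, and assume that $P$ contains a positive vector.

We are also given $A\in\mathbb R^{m\times N}$ and $u\in\mathbb R^m$. Multiplication by the submatrix of $A$ belonging to one block, or by its transpose, takes time $\hat O(m)$. All data are polynomially bounded. We are promised that some unknown $f^*\in P$ satisfies $Af^*=u$ and $\|f^*\|_1\le W$, where $1\le W\le m^{O(1)}$ is known. The task is to satisfy these constraints up to an error $\varepsilon_0\ge m^{-O(1)}$. Circulations are always allowed to have negative entries.

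### 3.1 Norms and a subroutine

We work with weights $w$ and matrices $M$ such that
$$\|MAh\|\le\|h\|_w\quad\text{for every circulation }h. \tag{4}$$

**Lemma 1** *If (4) holds, there are vectors $b_i$ with $\|Mb_i\|\le Lw_i$ such that $Ah=\sum_ih_ib_i$ for every circulation $h$. If $S$ is as in F5, with $\rho\le m^{O(1)}$, then w.h.p., for all $i$ and all circulations $h$,*
$$\|SMb_i\|_\infty\le Lw_i/\sqrt\rho,\qquad \big|\|SMAh\|-\|MAh\|\big|\le L\|h\|_w/\sqrt\rho .$$

**Proof:** In each block draw a tree from F4 with lengths $w$. Let $\chi_i$ be the fundamental cycle of arc $i$, or zero for a tree arc. Every circulation equals $\sum_ih_i\chi_i$. Put $b_i=\mathbb EA\chi_i$. By (4), $\|Mb_i\|=O(\log^3m)\,w_i$. Gaussian tail bounds give the first inequality. For the second, apply F5 to the convex hull of the vectors $\pm Mb_i/w_i$, whose Gaussian width is $O(\log^{3.5}m)$. □

The next lemma is proved in Section 4.

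**Lemma 2** *Suppose that (4) holds, $\|f^*\|_w\le1$, and $M$ has $\hat O(m)$ rows. Let the entries of $w$ and $q$, and all $m$ singular values of $M$, lie between $m^{-O(1)}$ and $m^{O(1)}$. Let $\Phi(f)=D(f\|q)-\langle\gamma,f\rangle$, with $\gamma$ polynomially bounded. Suppose that $\Phi(f^*)-\min_P\Phi\le\Gamma$ for a known $\Gamma$ with $1\le\Gamma=\tilde O(1)$, and let $m\le R=\hat O(m)$.*

*Then in time $\hat O(\mathcal T)$ we can w.h.p. compute accurately a pair $(\ell,f)$ such that $f$ minimizes $\Phi(f)-\langle\ell,Af\rangle$ over $P$ and*
$$\langle\ell,Af-u\rangle\le0,\qquad\|M(Af-u)\|_\infty\le1/R .$$

The norm is stored as a *list* of pairs $(a,\nu)$, with $a\in\mathbb R^m$ and weight $\nu>0$. The list defines a matrix and a Minkowski sum of segments,
$$Q=\sum aa^\top/\nu,\qquad\mathcal Z=\sum[-a,a].$$
It will always satisfy $|a|_Q\le\nu$ for every pair, and its total weight will be $\hat O(m)$. Its vectors are stored implicitly, and any one can be produced in time $\hat O(m)$.

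**Lemma 3** *In time $\hat O(m^\omega)$ we can w.h.p. find a matrix $M$ with $\hat O(m)$ rows such that, for all $r$,*
$$\tfrac12|r|_Q\le\|Mr\|\le|r|_Q\qquad\text{and}\qquad r\in L\|Mr\|_\infty\,\mathcal Z .$$

**Proof:** Let $\theta$ be the largest ratio $\bar\nu/\nu$ between a Lewis weight and the corresponding list weight. Then $\bar Q\succeq Q/\theta$, so $\bar\nu\le\sqrt\theta\,\nu$ for every pair. Hence $\theta\le1$.

Choose $L'\in[L,2L]$ so that $m'=L'\sum\nu$ is an integer. Draw $m'$ pairs with probabilities proportional to $\nu$, and let $Y$ have columns $a/(\nu\sqrt{L'})$. The matrix Chernoff bound gives $Q/2\preceq YY^\top\preceq2Q$. Thus $M=Y^\top(YY^\top)^{-1}/\sqrt2$ has the first property. F6 compares the support functions of $Y[-1,1]^{m'}$ and $\mathcal Z$, and gives $Y[-1,1]^{m'}\subseteq2\sqrt{L'}\mathcal Z$. Since $r=\sqrt2\,YMr$, the second property follows. □

### 3.2 The algorithm

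The algorithm runs in $p$ phases. A phase has $\tau^{12}$ epochs, and an epoch has $\rho$ steps, for a total of $J$ steps per phase. The parameters are
$$\tau=\lceil\alpha L\ln^2m\rceil,\quad\rho=\tau^4,\quad J=\tau^{16},\quad\eta=\tau^{-7},\quad\Lambda=mJ,$$
$$\kappa=W\max\{1,\max_i\|A\mathbf 1_i\|\},\quad p=\lceil\log_2(2\kappa/\varepsilon_0)\rceil,\quad R=8pL\alpha\Lambda J .$$
We also fix a sufficiently small inverse polynomial $\zeta$. In particular $2^pN^2\zeta\le1/J$.

Every phase will start with
$$|Ah|_Q\le\|h\|_w\ \text{ for all circulations }h,\qquad\|f^*\|_w\le1. \tag{5}$$
The initialization in Figure 1 satisfies (5).

```
w := 1/W;   list := {(κ·1_j, 1) : j = 1,...,m}
repeat p times
    q_1 := 1/(Nw)
    for each epoch I (the next ρ values of t)
        M := the matrix of Lemma 3
        for t in I
            v_t := Mᵀg_t, for a fresh standard Gaussian vector g_t
            split q_t using v_t, obtaining h_t, q_{t+1}, δ_t
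        extend the list using {h_t : t in I}
    w := min{ 2^p·N,  w·(1/2 + (16L/(ηJ))·Σ_t |δ_t|) }
    halve every vector of the list
average the flows and repair the average (Section 3.3)
```

Figure 1: The algorithm for a block problem.

**Splitting.** Apply Lemma 2 to two copies of the digraph, with weights $w/2$, matrix $(A/2,A/2)$, reference vector $(q_t,q_t)$ and linear term $\frac\eta2(A^\top v_t,-A^\top v_t)$. The promised solution is $(f^*,f^*)$. Call the result $(\ell,f^+,f^-)$, and put
$$\bar f_t=(f^++f^-)/2,\qquad h_t=(f^+-f^-)/2 .$$
Write $(\partial y)_i=y(\mathrm{head}\ i)-y(\mathrm{tail}\ i)$. By optimality there are node potentials $y^\pm$, zero at the sources, with
$$w\ln(f^\pm/q_t)=A^\top(\ell\pm\eta v_t)+\partial y^\pm. \tag{6}$$

Compute $\hat f^\pm$ between $f^\pm+\zeta/2$ and $f^\pm+\zeta$, and set $q_{t+1}=(\hat f^++\hat f^-)/2$. For each sign, choose arc lengths between
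$$\partial y^\pm\qquad\text{and}\qquad w\ln(\hat f^\pm/q_t)-A^\top(\ell\pm\eta v_t).$$
The upper bound exceeds the lower by at least an inverse polynomial and is known accurately. So the lengths can be taken to be multiples of an inverse polynomial unit. They have no negative cycle. Compute the distances $\hat y^\pm$ from the sources by F2, and define $\delta_t$ by
$$w\delta_t=\eta A^\top v_t+\partial(\hat y^+-\hat y^-)/2. \tag{7}$$

**Extending the list.** For an interval $I$ of steps let $H_I=(\sum_{t\in I}h_t^2)^{1/2}$. At the end of epoch $I$, compute $c_I$ between $H_I+\zeta/2$ and $H_I+\zeta$. Construct the projection $\Pi_I$ of F3 for capacities $c_I$, block by block. Put $a_i=c_{I,i}A\Pi_I\mathbf 1_i$.

A Johnson–Lindenstrauss projection of the vectors $Ma_i$ needs only $O(\log m)$ applications of $\Pi_I^\top$. It gives numbers $\nu_i\ge1/(JN)$ with
$$|a_i|_Q\le\nu_i\le4|a_i|_Q+1/(JN).$$
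Append all pairs $(\Lambda a_i,\Lambda\nu_i)$. Both this operation and the halving preserve the condition $|a|_Q\le\nu$.

For the analysis of a phase, put
$$D_t=D(f^*\|q_t),\qquad X_t=\tfrac12\big(D(f^+\|q_t)+D(f^-\|q_t)\big),$$
$$C_t=\langle wf^*,\ln\cosh\delta_t\rangle,\qquad G_t=\eta\langle v_t,Ah_t\rangle .$$

**Lemma 4** $\;D_{t+1}+C_t+X_t\le D_t+G_t+1/J$.

**Proof:** The inner product of (6) with the circulation $f^*-f^\pm$ is
$$D_t-D(f^*\|f^\pm)-D(f^\pm\|q_t)=\langle\ell\pm\eta v_t,\,u-Af^\pm\rangle .$$
Average over the sign and use $\langle\ell,A\bar f_t-u\rangle\le0$. This gives
$$\tfrac12\textstyle\sum_\pm D(f^*\|f^\pm)+X_t\le D_t+G_t .$$

Define $\check f^\pm$ by (6), with $\hat y^\pm$ in place of $y^\pm$. The upper bound on the lengths gives $\check f^\pm\le\hat f^\pm$. The lower bound gives $\hat y^\pm\ge y^\pm$. Since demands are nonnegative,
$$\langle wf^*,\ln(\check f^\pm/f^\pm)\rangle=\langle f^*,\partial(\hat y^\pm-y^\pm)\rangle\ge0 .$$
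Also $q_{t+1}\ge(\check f^++\check f^-)/2=(\check f^+\check f^-)^{1/2}\cosh\delta_t$, and $\|q_{t+1}\|_w\le\|\bar f_t\|_w+1/J$. Therefore $D_{t+1}\le\frac12\sum_\pm D(f^*\|f^\pm)-C_t+1/J$. □

The main point is that extending the list keeps the sum of the $G_t$ small.

**Lemma 5** *If (5) holds at the start of a phase, then w.h.p. every split in the phase meets the hypotheses of Lemma 2 with $\Gamma=O(\log m)$, every epoch adds weight $\hat O(m)$ to the list, and $\sum_tC_t\le2\ln N+6$.*

**Proof:** The matrix $Q$ only grows during the phase, so every $M$ satisfies (4). In each epoch apply Lemma 1 to the matrix $S$ with rows $g_t/\sqrt\rho$. In particular,
$$|\langle v_t,Ah\rangle|\le L\|h\|_w\quad\text{for every circulation }h. \tag{8}$$

Consider any two flows whose average divergence from $q_t$ is $X$. By (2) and (8), their objective in the split is at least
$$X-\eta L(2\|q_t\|_w+2X)\ge-\|q_t\|_w\ge-2-2D_t .$$
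So any $\Gamma\ge3D_t+2$ is valid. Moreover $|G_t|\le\eta L\|q_{t+1}\|_w\le2\eta L(1+D_{t+1})$. Since $\rho\eta L=o(1)$, Lemma 4 shows that $1+D_t$ at most doubles during an epoch. The numerical bounds in Lemma 2 follow from $2^{-p}/W\le w\le2^pN$, $Q\succeq4^{-p}I$ and the lower bounds on $q_t$ and $\nu_i$.

It now suffices to show, by induction on the epochs, that
$$\Sigma:=\ln N+3+\sum_t|G_t|\ \le\ 2\ln N+6,$$
where sums range over completed epochs. Since $D_1\le\ln N+1$, Lemma 4 gives $D_t\le\Sigma-1$ and $\sum_t(C_t+X_t)\le\Sigma$. Hence all $q_t$ and $\bar f_t$ have mass at most $2\Sigma$.

*Size of the capacities.* Let $I$ be an interval and $X_I=\sum_{t\in I}X_t$. By (2) and convexity, $\|q_{t+1}-q_t\|_w\le\sqrt{8\Sigma X_t}+1/J$. Therefore
$$\big\|\max_{t\in I}\bar f_t\big\|_w=O\big(\Sigma+\sqrt{|I|\Sigma X_I}\big).$$
Entrywise, $h_t^2\le\bar f_t(\sqrt{f^+}-\sqrt{f^-})^2$. The second factor has mass at most $4X_t$, by (1). Cauchy–Schwarz now gives
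$$\|H_I\|_w=O\big(\sqrt{\Sigma X_I}+(|I|\Sigma)^{1/4}X_I^{3/4}\big).$$
Apply this first to the union of the completed epochs, and then to each epoch, summing by Hölder's inequality. We obtain
$$\Big\|\big(\textstyle\sum_Ic_I^2\big)^{1/2}\Big\|_w=O(\tau^4\Sigma),\qquad\sum_I\|c_I\|_w=O(\tau^6\Sigma). \tag{9}$$

*One epoch.* Let $Q$ and $Q'$ be the matrices before and after the extension, and put $Z_I=\sum_i|a_i|_Q$. We have $Ah_t=\sum_i(h_{t,i}/c_{I,i})a_i$ and $\sum_{t\in I}h_t^2\le c_I^2$. By F3, $\sum_ic_{I,i}\|\Pi_I\mathbf 1_i\|_w\le\alpha\|c_I\|_w$. Hence Cauchy–Schwarz and Lemma 1 give
$$\sum_{t\in I}|\langle v_t,Ah_t\rangle|\le\sqrt\rho\sum_i\|SMa_i\|\le\sqrt\rho\,Z_I+\alpha L\|c_I\|_w. \tag{10}$$

The trace of $Q'^{-1}(Q'-Q)$ is at most $m$, so $\sum_i|a_i|_{Q'}^2/\nu_i\le m/\Lambda=1/J$. Thus
$$\sum_i|a_i|_{Q'}\le\Big(\frac1J\sum_i\nu_i\Big)^{1/2}\le\frac{Z_I}2+\frac3J .$$
Define the seminorm $[r]_I=(|r|_Q^2-|r|_{Q'}^2)^{1/2}$. Take the vectors $b_i$ of Lemma 1 for the matrix $Q^{-1/2}$ at the start of the phase. Using $|r|_Q\le|r|_{Q'}+[r]_I$, and then F3, we get
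$$Z_I\le2\sum_i[a_i]_I+\frac6J\le2\alpha\sum_ic_{I,i}[b_i]_I+\frac6J .$$

*All epochs.* The sum $\sum_I[b_i]_I^2$ telescopes and is at most $L^2w_i^2$. Cauchy–Schwarz over the epochs and (9) give $\sum_IZ_I=O(\alpha L\tau^4\Sigma)$. By (9) and (10),
$$\sum_t|G_t|=O(\eta\alpha L\tau^6\Sigma)\le\Sigma/2 .$$
This proves the bound on $\Sigma$. Finally, an epoch adds weight at most $\Lambda(4Z_I+1)=\hat O(m)$. □

**Lemma 6** *W.h.p. every phase preserves (5).*

**Proof:** Let $Q$ be the matrix just before the halving, and let $h$ be a circulation. For any epoch let $s$ be the average of $|\langle v_t,Ah\rangle|$ over its steps. By (8), $\|SMAh\|^2\le L\|h\|_w\,s$. Lemmas 1 and 3 give
$$|Ah|_{Q/4}\le4\|MAh\|\le4\sqrt{L\|h\|_w\,s}+\frac{4L}{\sqrt\rho}\|h\|_w\le\tfrac12\|h\|_w+16Ls .$$
By (7), $\eta\langle v_t,Ah\rangle=\langle w\delta_t,h\rangle$. Averaging over the epochs proves the first part of (5) for the new weights before truncation.

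Every circulation is a sum of multiples of simple cycles with no cancellation. A signed simple cycle $\chi$ has $|A\chi|_{Q/4}\le2^pN$, because $Q/4\succeq4^{-p}\kappa^2I$. So truncating the weights at $2^pN$ is harmless.

For the second part, use $|\delta|\le\ln\cosh\delta+\sqrt{2\ln\cosh\delta}$. With Cauchy–Schwarz and Lemma 5 it gives
$$\frac1J\sum_t\langle wf^*,|\delta_t|\rangle=O(\tau^{-8}\log m).$$
The new mass of $f^*$ is therefore at most $\frac12+O(L\log m/\tau)\le1$. □

### 3.3 Repairing the flow

From now on $\mathcal Z$ and $M$ refer to the final list. Give a step of phase $j$ the coefficient $2^{j-p-1}$. This is the factor by which the list of that phase is later scaled. The coefficients sum to a number in $[J/2,J]$. Let $\tilde f$ be the corresponding weighted average of the vectors $q_{t+1}$.

By Lemmas 2 and 3, each residual $A\bar f_t-u$, multiplied by its coefficient, lies in $(L/R)\mathcal Z$. Also $|q_{t+1}-\bar f_t|\le\zeta$, and $\mathcal Z$ contains $[-2^{-p},2^{-p}]^m$. For small enough $\zeta$ we conclude that
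$$A\tilde f-u\in\sigma\mathcal Z,\qquad\text{where }\sigma=4pL/R=1/(2\alpha\Lambda J).$$

**Lemma 7** *Given $r\in\mathcal Z$, in time $\hat O(\mathcal T)$ we can w.h.p. find coefficients $\phi_a\in[-1,1]$, one for each pair of the list, with $r-\sum\phi_aa\in\frac12\mathcal Z$.*

**Proof:** Form a new block problem with right-hand side $r$. It has one block for the initial pairs, and one for each epoch and original block. For each pair $(a,\nu)$, create a node of demand 1, joined to the source of its block by two parallel arcs with columns $a$ and $-a$. F3 provides the required matrix products.

Let $\nu_0$ be the total weight of the list, and give both arcs weight $\nu/\nu_0$. Every feasible flow has mass 1, and $M/\nu_0$ satisfies (4). Apply Lemma 2 with $q=1/2$, $\gamma=0$, $\Gamma=1$ and $4L\nu_0$ in place of $R$. By Lemma 3 the residual lies in $\frac14\mathcal Z$. An accurate approximation leaves it in $\frac12\mathcal Z$. □

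Apply Lemma 7 to successive rescaled remainders $O(\log m)$ times. This expresses $A\tilde f-u$ as $\sum\phi_aa$, up to an error $\varepsilon_0/2$, with $|\phi_a|\le2\sigma$. The initial pairs contribute at most $2^{-p}\kappa\le\varepsilon_0/2$ to each coordinate. The other pairs contribute $Ah$ for the circulation
$$h=\sum_I2^{j(I)-p-1}\Lambda\,\Pi_I(c_I\phi_I),$$
where $j(I)$ is the phase of epoch $I$ and $\phi_I$ is its vector of coefficients.

Since $c_I\le\sum_{t\in I}q_{t+1}$, F3 gives $|h|\le2\sigma\alpha\Lambda J\tilde f=\tilde f$. We output $\tilde f-h$. It is nonnegative, and it violates each demand and each equation of $Af=u$ by at most $\varepsilon_0$.

### 3.4 The running time

There are $m^{o(1)}$ applications of Lemmas 2 and 3. The remaining work is $\hat O(m^2)$ per step or epoch. So a block problem is solved in time $\hat O(\mathcal T)$.

We return to concurrent flow. If some sink is unreachable from its source, then $\lambda^*=0$. Otherwise $\lambda^*$ lies between $m^{-O(1)}$ and $m^{O(1)}$. To test a value $\lambda$, make one block for each source, consisting of the edges on walks from that source to its sinks, with demands $\lambda d(i)$. Add a block of $m$ loops for the slack variables. The equation for edge $e$ says that the flows on its copies, plus its slack, equal $u(e)$.

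If $\lambda\le\lambda^*$, the promise holds with $W=\sum_eu(e)$. We accept $\lambda$ if the algorithm finishes within its time bound and its output has the required accuracy. A binary search with $O(\log m)$ tests w.h.p. finds an accepted $\lambda\ge(1-\varepsilon/2)\lambda^*$.

For each source, use the output flow as capacities, and join each sink to a super-sink by an arc of capacity $\lambda d(i)$. Round these capacities down to multiples of $\varepsilon_0$, and compute a maximum flow of minimum cost for unit costs. This flow is acyclic. A path decomposition of the output flow shows that its value falls short of the total demand by $O(m\varepsilon_0)$. So every commodity receives at least $\lambda d(i)-O(m\varepsilon_0)$. Dividing by $1+\varepsilon_0$ restores the capacity constraints. With $\varepsilon_0$ a sufficiently small inverse polynomial, we obtain the following.

**Theorem 1** *Let the capacities and demands be positive integers bounded by $m^{O(1)}$, and let $\varepsilon\ge m^{-O(1)}$. A randomized algorithm w.h.p. computes a feasible concurrent flow of value at least $(1-\varepsilon)\lambda^*$, as one acyclic flow per source, in $\hat O(m^\omega+m^{7/3}+Km^{5/3})$ operations on real numbers.*

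## 4 The entropy subroutine

We now prove Lemma 2. Write $r(f)=Af-u$. We measure residuals by $|r|=\|Mr\|$, and price vectors by the dual norm. Put
$$\beta=(3R\sqrt\Gamma)^{2/3}=\hat O(m^{2/3}),\qquad\bar\mu=200\Gamma .$$
Take $S$ from Lemma 1 with $\rho'=\lceil L^2\beta\bar\mu\rceil$ rows, and compute $T=SM$. We minimize $\Phi(f)$ plus three penalties on $r(f)$:
$$\pi_0(r)=\frac{\beta^2}2|r|^2,\qquad\pi_1(r)=\frac{\beta^3}2\sum_j\big(|(Mr)_j|-\beta^{-3/2}\big)_+^2,\qquad\pi_2(r)=\frac\beta2\|Tr\|^2 .$$
The penalty $\pi_1$ enforces the required bound. The penalty $\pi_0$ ensures that few terms of $\pi_1$ are nonzero, and $\pi_2$ smooths the dual problem. Each is handled by one of three nested loops.

### 4.1 Correctness

Define
$$G(x)=\max\big\{\langle x,r(f)\rangle-\Phi(f)+\Phi(f^*)-\pi_2(r(f))\ :\ f\in P,\ \|f\|_w\le\bar\mu\big\}.$$
Let $f_x$ be the maximizer, and $r_x=r(f_x)=\nabla G(x)$. We have $G(0)\le\Gamma$, and (3) gives $G(x)\ge D(f^*\|f_x)$.

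By Lemma 1, every circulation satisfies $\|TAh\|\le2\|h\|_w$ and
$$|Ah|^2\le2\|TAh\|^2+2\|h\|_w^2/(\beta\bar\mu).$$
Together with (2) and (3) this yields
$$B_G(x,x')\ge D(f_{x'}\|f_x)+\pi_2(r_x-r_{x'})\ge\frac\beta8|r_x-r_{x'}|^2. \tag{11}$$
Adding (11) for both orders of $x,x'$ shows that $\nabla G$ is $4/\beta$-Lipschitz.

Every loop solves a system of the form
$$x=x^0-\theta\nabla\pi(r),\qquad r=r^0+\theta\nabla F(x), \tag{12}$$
with $F$ and $\pi$ convex. In our uses, (12) is the optimality condition of a convex minimization over a compact set of flows, so it has a solution $(x^\circ,r^\circ)$. The *potential* of a state $(x,r)$ is
$$V=B_F(x,x^\circ)+B_\pi(r,r^\circ).$$

The main system has $F=G$, $\pi=\pi_0+\pi_1$ and data $(x^0,r^0,\theta)=(0,0,1)$. The state $(0,0)$ has potential $G(0)-G(x^\circ)-\pi(r^\circ)$. Hence this potential is at most $\Gamma$, and $G(x^\circ)+\pi(r^\circ)\le\Gamma$.

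It follows that $f=f_{x^\circ}$ has mass at most $4\Gamma$, so the mass constraint is slack. It also follows that
$$|r^\circ|\le\sqrt{2\Gamma}/\beta,\qquad\|Mr^\circ\|_\infty\le(1+\sqrt{2\Gamma})\beta^{-3/2}\le1/R .$$
Put $\ell=-\nabla(\pi_0+\pi_1+\pi_2)(r^\circ)$. Then $f$ minimizes $\Phi-\langle\ell,A\,\cdot\rangle$ over $P$. The penalties are minimized at zero, so $\langle\ell,r^\circ\rangle\le0$. It remains to compute this solution.

**Lemma 8** *Let $0<\vartheta<1$, let $x',e,e'$ be arbitrary, and put*
$$r^+=(1-\vartheta)r+\vartheta(r^0+\theta\nabla F(x'))+e,\qquad x^+=(1-\vartheta)x+\vartheta(x^0-\theta\nabla\pi(r^+))+e'.$$
*Then $(x^+,r^+)$ has potential*
$$\begin{aligned}V^+={}&(1-\vartheta)\big[V-B_F(x,x')-B_\pi(r,r^+)\big]-\vartheta\big[B_F(x^\circ,x')+B_\pi(r^\circ,r^+)\big]\\&+B_F(x^+,x')+\langle\nabla F(x')-\nabla F(x^\circ),e'\rangle+\langle\nabla\pi(r^+)-\nabla\pi(r^\circ),e\rangle .\end{aligned}$$

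**Proof:** Let $\hat F=B_F(\cdot,x^\circ)$ and $\hat\pi=B_\pi(\cdot,r^\circ)$. By (12),
$$\begin{aligned}x^+&=(1-\vartheta)x+\vartheta x^\circ-\vartheta\theta\nabla\hat\pi(r^+)+e',\\ r^+&=(1-\vartheta)r+\vartheta r^\circ+\vartheta\theta\nabla\hat F(x')+e.\end{aligned} \tag{13}$$
Substitute the first expression into the tangent of $\hat F$ at $x'$, and the second into the tangent of $\hat\pi$ at $r^+$. On adding, the terms $\pm\vartheta\theta\langle\nabla\hat F(x'),\nabla\hat\pi(r^+)\rangle$ cancel. □

We describe each loop as though the results of inner computations were exact. All iterates, gradients and Lipschitz constants are polynomially bounded. So an inner error $\xi$ changes the identity of Lemma 8 by at most $\xi m^{O(1)}$, and these changes only add up in the contracting recursions below. As the nesting depth is constant, successively smaller inverse polynomial tolerances suffice. By (2) and (3), F1 computes the flows themselves to such tolerances.

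### 4.2 The two outer loops

Take $F=G$ and $\vartheta=1/(4\sqrt\beta)$. Suppose $\pi=\phi+\psi$, where $\nabla\phi$ is $H$-Lipschitz. A *round* from the state $(x,r)$ first solves, starting from that same state, the system for $\psi$ with data
$$\big((1-\vartheta)x+\vartheta(x^0-\theta\nabla\phi(r)),\ \ (1-\vartheta)r+\vartheta r^0,\ \ \vartheta\theta\big).$$
Call its solution $(x',r^+)$. The round then sets
$$x^+=x'-\vartheta\theta\big(\nabla\phi(r^+)-\nabla\phi(r)\big).$$
This is the update of Lemma 8 with $e=e'=0$.

The first loop solves the main system from $(0,0)$, with $\phi=\pi_0$, $\psi=\pi_1$, $H=\beta^2$ and $\theta=1$. The second loop solves the resulting systems with $\phi=\pi_1$, $\psi=0$, $H=\beta^3$ and $\theta=\vartheta$. A system with $\psi=0$ needs one evaluation of $\nabla G$.

The standard bound $\|\nabla\phi(r^+)-\nabla\phi(r)\|^2\le2HB_\phi(r,r^+)$, in the dual norm, shows that both $B_G(x^+,x')$ and $B_G(x',x^+)$ are at most
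$$\frac{4H(\vartheta\theta)^2}{\beta}B_\phi(r,r^+)\le\tfrac14B_\phi(r,r^+).$$
Therefore
$$V^+\le(1-\vartheta)V-\tfrac12\big[B_G(x,x')+B_\psi(r,r^+)\big]-B_G(x',x^+). \tag{14}$$
The gradient terms in (13) are at most $m^{O(1)}\sqrt V$. So $\tilde O(\sqrt\beta)$ rounds solve a system accurately. The bracket in (14) is exactly the initial potential of the inner system.

Join the successive values of the price vector, both states and inner solutions, by segments. We call the result the *price path*.

**Lemma 9** *The price path has $\tilde O(\beta)$ segments, and the sum of $B_G(\text{start},\text{end})$ over them is at most $5\Gamma$. Every $x$ on it has $\|f_x\|_w\le144\Gamma$. All required gradients of $\pi_0$ and $\pi_1$ can w.h.p. be computed in total time $\hat O(m^{7/3})$.*

**Proof:** By (14), the initial potentials of the second loop sum to at most $2\Gamma$. Its segments therefore contribute at most $4\Gamma$. The segments from $x'$ to $x^+$ in the first loop contribute at most $\Gamma$.

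Every point of the path is linked to the main solution by at most five links, each of divergence at most $4\Gamma$ in one of the two orders. The chain passes through a state of the first loop, the solution of its inner system, a state of the second loop, and the solution of that state's inner system. For a point inside a segment, use the convexity of $B_G(\cdot,\text{end})$. Now (2) and (11) give
$$\|f_x\|_w\le(1+11\sqrt\Gamma)^2\le144\Gamma,\qquad|r_x|=O(\sqrt{\Gamma/\beta}).$$

We evaluate $\nabla\pi_0$ directly $\tilde O(\sqrt\beta)$ times, each in time $\hat O(m^2)$.

A state $r$ of the first loop has potential at most $\Gamma$, so $|r|=O(\sqrt\Gamma/\beta)$. The states of the second loop are convex combinations of such an $r$ and vectors $(1-\vartheta)r+\vartheta r_x$. They obey the same bound. Hence a CountSketch with $\tilde O(\beta)$ rows, multiplied by $M$ in advance, estimates $Mr$ within $\beta^{-3/2}/4$.

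Only $\tilde O(\beta)$ estimates exceed $\frac34\beta^{-3/2}$ in absolute value. We evaluate these coordinates exactly and obtain $\nabla\pi_1(r)$ in time $\hat O(\beta m)$. Since the answer is exact, later queries do not depend on the sketch unless it has already failed. So a union bound applies. There are $\tilde O(\beta)$ such evaluations. □

### 4.3 The inner loop

We must follow $f_x$ along the price path. From now on let
$$F(z)=\max\{\langle z,r(f)\rangle-\Phi(f)\ :\ f\in P,\ \ w_if_i\le\bar\mu\text{ for all }i\},$$
with maximizer $f[z]$. Up to a linear term, $F$ is a sum of functions $F_s$, one for each block. F1 evaluates one block in time $\hat O(m)$. A *pass* evaluates all blocks, in time $\hat O(Km)$.

Suppose $\|f_x\|_w\le144\Gamma$, and put $z_x=x-\nabla\pi_2(r_x)$. No upper bound is tight, so $f[z_x]=f_x$. Thus $(z_x,r_x)$ solves (12) for $F$ and $\pi_2$ with data $(x,0,1)$. For two such points, the equality case of (3) gives
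$$B_G(x,x')=B_F(z_x,z_{x'})+\pi_2(r_x-r_{x'}). \tag{15}$$
Call the segment from $x$ to $x'$ *short* if
$$B_G(x,x')+B_G(x',x)\le1/(\beta\ln^{C_1}m),$$
where $C_1$ is a sufficiently large constant.

**Lemma 10** *Let $f_x$ and $f_{x'}$ have mass at most $144\Gamma$, and suppose $(z_x,r_x)$ is known accurately. There is a procedure with running time $\hat O((K+\beta)m)$ that w.h.p. either returns $(z_{x'},r_{x'})$ accurately or reports failure. If the segment is short, it w.h.p. does not report failure.*

**Proof:** Write $(z^\circ,r^\circ)=(z_{x'},r_{x'})$, and start from $(z_0,r_0)=(z_x,r_x)$. Assume first that the segment is short. By (15), the initial potential $V_0$ and $B_F(z^\circ,z_0)$ are at most $1/(\beta\ln^{C_1}m)$.

For the vectors $b_i$ of Lemma 1, define the seminorm $\|z\|_*=\max_i|\langle z,b_i\rangle|/w_i$. For circulations $h$, vectors $\xi$ and rows $t_j$ of $T$,
$$|\langle z,Ah\rangle|\le\|z\|_*\|h\|_w,\qquad\|T^\top\xi\|_*\le L\|\xi\|,\qquad\|t_j\|_*\le L/\sqrt{\rho'}.$$

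*Bounds on block masses.* The function
$$\Upsilon_s(z)=\|f_s[z_0]\|_w+B_{F_s}(z,z_0)$$
is convex and is minimized at $z_0$. By (2) and (3), $\|f_s[z]\|_w\le2\Upsilon_s(z)$. Its gradient is $A(f_s[z]-f_s[z_0])$, so $\ln\Upsilon_s$ is 3-Lipschitz for $\|\cdot\|_*$.

The known point $z_1=x'-\nabla\pi_2(r_0)$ is within distance $L\sqrt{2\beta V_0}\le1$ of $z^\circ$. With one pass, compute numbers $\mu_s\ge2e^6\Upsilon_s(z_1)$, adding an inverse polynomial margin. They bound the block masses throughout the set $\mathcal R$ of points within distance 1 of the segment $[z_0,z^\circ]$. Their sum satisfies
$$\mu=\sum_s\mu_s=O\Big(1+\sum_s\Upsilon_s(z^\circ)\Big)=O(\Gamma).$$

For the analysis only, add the constraints $\|f_s\|_w\le\mu_s$ to the definition of $F$. This changes nothing on $\mathcal R$, and we show below that the iterates are likely to stay in $\mathcal R$. With these constraints, (2) and (3) give, for all $z,z'$,
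$$\sum_s\frac{\|f_s[z]-f_s[z']\|_w^2}{4\mu_s}\le B_F(z,z')\le4\mu\|z-z'\|_*^2. \tag{16}$$
The second inequality follows from the first and from $B_F(z,z')\le\|z-z'\|_*\|f[z]-f[z']\|_w$.

*The iteration.* Put $\vartheta=1/(\sqrt\beta\ln^{C_2}m)$ for a large constant $C_2$, and $b=\lceil1/\vartheta\rceil$. We work in stages of $2b$ rounds. At the start of a stage, call the state $(\bar z,\bar r)$ and its potential $\bar V$. Compute $\nabla F(\bar z)$ and $\nabla\pi_2(\bar r)$ in full.

During the stage we use two unbiased estimators, each time with $b$ fresh samples:
$$\widehat{\nabla F}(z)=\nabla F(\bar z)+\frac1b\sum_{s\text{ drawn}}\frac\mu{\mu_s}A\big(f_s[z]-f_s[\bar z]\big),$$
$$\widehat{\nabla\pi_2}(r)=\nabla\pi_2(\bar r)+\frac{\beta\rho'}b\sum_{j\text{ drawn}}\langle t_j,r-\bar r\rangle\,t_j .$$
Block $s$ is drawn with probability $\mu_s/\mu$, and rows are drawn uniformly. By (16) and F8, the errors of the estimators satisfy
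$$\mathbb E\|Te_F\|^2\le\frac{32\mu}b\big(B_F(z^\circ,z)+\bar V\big),\qquad\mathbb E\|e_\pi\|_*^2=\tilde O(\beta/b)\big(\pi_2(r-r^\circ)+\bar V\big). \tag{17}$$

A round computes
$$\begin{aligned}z'&=(1-\vartheta)z+\vartheta\big(x'-\widehat{\nabla\pi_2}(r)\big),\\ r^+&=(1-\vartheta)r+\vartheta\,\widehat{\nabla F}(z'),\\ z^+&=(1-\vartheta)z+\vartheta\big(x'-\widehat{\nabla\pi_2}(r^+)\big).\end{aligned}$$
In Lemma 8, the term containing $e'$ has mean zero. The term containing $e$ has mean $\vartheta^2\beta\,\mathbb E\|Te_F\|^2$. Furthermore,
$$\|\nabla\pi_2(r^+)-\nabla\pi_2(r)\|_*^2\le2L^2\beta\,\pi_2(r^+-r).$$
By (16) and (17), the last three terms in Lemma 8 therefore have total expectation at most
$$\tilde O(\vartheta^2\beta)\ \mathbb E\Big[\pi_2(r^+-r)+\vartheta\big(B_F(z^\circ,z')+\pi_2(r^+-r^\circ)+V+\bar V\big)\Big].$$
Choose $C_2$ so that the leading factor is at most $1/10$. The negative terms of Lemma 8 absorb the first three summands, leaving
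$$\mathbb EV^+\le(1-0.9\vartheta)V+0.1\vartheta\bar V .$$
So $\mathbb EV\le V_0$ at all times, and each stage at least halves the expected potential. We run $O(\log m)$ stages.

*Staying in $\mathcal R$.* By (13), the distance of any iterate $z$ or $z'$ from $[z_0,z^\circ]$ is at most
$$\vartheta\sum\big(\|\nabla\pi_2(r)-\nabla\pi_2(r^\circ)\|_*+\|e_\pi\|_*\big),$$
where the sum runs over all $O(b\log m)$ uses of the row estimator. By (17) its expectation is $\tilde O(\sqrt{\beta V_0})$, which is below $1/4$ for large $C_1$. By Markov's inequality, with probability at least $1/2$ all iterates stay in $\mathcal R$ and the final potential is as small an inverse polynomial as we wish.

*Verification.* We now drop the assumption that the segment is short. For the final $r$, put $z=x'-\nabla\pi_2(r)$, make one more pass, and accept if $\|T(\nabla F(z)-r)\|$ is a sufficiently small inverse polynomial. The vector tested is the gradient, at $\xi=-\beta Tr$, of the $1/\beta$-strongly convex function
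$$F(x'+T^\top\xi)+\|\xi\|^2/(2\beta).$$
Its minimizer is $-\beta Tr^\circ$. So an accepted pair $(z,\nabla F(z))$ is accurate, and a run with small final potential is accepted. We make $O(\log m)$ independent attempts before reporting failure.

Each attempt uses $\tilde O(1)$ passes, $\tilde O(1)$ products with $T$ or $T^\top$, and $\tilde O(\beta)$ samples of cost $\hat O(m)$. □

### 4.4 Running time

To traverse a segment from $x$ to $x'$, apply Lemma 10. If it reports failure, bisect the segment and treat the two halves in order. Since $\nabla G$ is Lipschitz, the bisection has depth $O(\log m)$.

Let $g(t)=G(x+t(x'-x))$, so that $B_G(x,x')=\int_0^1t\,dg'(t)$. A dyadic piece $[t_1,t_2]$ with $t_1>0$ has $t_2-t_1\le t_1$. Its two divergences therefore sum to
$$(t_2-t_1)\big(g'(t_2)-g'(t_1)\big)\le\int_{t_1}^{t_2}t\,dg'(t).$$
So at each depth only $1+\tilde O(\beta B_G(x,x'))$ pieces are not short. By Lemma 9, the whole price path needs $\tilde O(\beta)$ applications of Lemma 10.

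We still need $f_x$ at the starting point $x=0$. With one pass compute the minimizer $f^0$ of $\Phi$, which has mass at most $4\Gamma$. Put $x_0=\nabla\pi_2(r(f^0))$. For $0\le t\le1$, the flow $f_{tx_0}$ minimizes
$$\Phi(f)+\pi_2\big(r(f)-t\,r(f^0)\big).$$
Thus $f_{x_0}=f^0$. Comparison with $tf^0+(1-t)f^*$ shows that $\Phi(f_{tx_0})\le\Phi(f^*)$. By (2) and (3), these flows have mass at most $9\Gamma$.

By (11), a displacement $T^\top\xi$ has divergences summing to at most $\|\xi\|^2/\beta$. Since $x_0=T^\top\xi$ with $\|\xi\|=O(\beta\Gamma)$, the segment from $x_0$ to $0$ splits into $\tilde O(\beta)$ short pieces. We traverse them by Lemma 10.

Computing $T$ takes time $\hat O(m^\omega)$. The outer loops take $\hat O(m^{7/3})$, and the inner loop takes
$$\hat O\big(\beta(K+\beta)m\big)=\hat O(Km^{5/3}+m^{7/3}).$$
This proves Lemma 2 and completes the proof of Theorem 1. □

## 5 Maximum concurrent flow: the explicit case

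Fix a source and a topological order of its acyclic flow. For a commodity with this source, place the amount delivered to it at its sink. Process the nodes in reverse order. At each node other than the source, distribute the amount present among the incoming edges in proportion to their flows, and pass it to their tails.

This takes time $O(m)$ and produces a flow for the commodity. Induction in reverse order shows that these flows sum to the flow of the source.

**Theorem 2** *Under the assumptions of Theorem 1, the flow of every commodity on every edge can be listed in total time $\hat O(m^\omega+m^{7/3}+Km^{5/3})+O(km)$.*

## 6 Minimum cost concurrent flow

Suppose that edges have costs and that the total cost may not exceed a budget. Add one row to $A$ for the cost, and one loop for its slack. This is again a block problem, with $m+1$ in place of $m$. The final rounding in Section 3.4 only decreases flows, and the division by $1+\varepsilon_0$ also restores the budget constraint.

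**Theorem 3** *In addition to the assumptions of Theorem 1, let the costs be nonnegative integers and the budget a positive integer, all bounded by $m^{O(1)}$. Within the bounds of Theorems 1 and 2, one can w.h.p. compute a concurrent flow that respects the capacities and the budget and has at least $1-\varepsilon$ times the largest value possible under these constraints.*

## 7 Open problems

Our result answers the question of [21] only in part. The running time exceeds $m^2$, and the accuracy is limited to inverse polynomials. Can the term $Km^{5/3}$ be removed, so that any number of commodities costs about as much as two? Can the term $km$ in Theorem 2 be lowered to the $kn$ of [21]? Our proof uses the cycle structure of ordinary flows in Lemma 1 and in F3, and we do not know whether it extends to lossy networks.
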